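# Markov-Conley Chains in Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The theorem behind α-Rank states that, in a normal-form game, the replicator flow has finitely many asymptotically stable sink chain components, each containing a Markov-Conley chain (MCC). We extend this theorem, and its later strengthenings, to all finite stochastic games with a common discount factor. The extension covers the natural policy gradient flow and a family of regularized variants. The common discount factor is necessary: for any two distinct discount factors, a game with one MCC can have exponentially many stable rest points, none of them pure. For two-player zero-sum stochastic games we prove more. There is exactly one MCC, and it contains the support of every Markov perfect equilibrium. Hence there is exactly one sink chain component, and it contains all these equilibria. Under the replicator flow, this component is exactly the region spanned by the MCC when the horizon is finite, but it can be strictly larger once a state may repeat.

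## 1 Introduction

This paper asks how far the link between a game's response graph and its learning dynamics survives when the players' actions also move a state.

Omidshafiei et al. [1, Section 2.4.3] established the link for the replicator flow of a normal-form game. They showed that every asymptotically stable sink chain component contains an MCC, that such components are therefore finite in number, and that each MCC lies in one chain component. Biggar and Shames removed the stability assumption and proved that sink chain components exist [2]. They also identified the unique such component of a zero-sum matrix game [3]. Abbadi, Laraki and Mertikopoulos obtained corresponding results on attractors for regularized learning [4]. All of these results concern games with a single state.

In a stochastic game one can treat each player at each state as a separate player, and this gives a response graph to which α-Rank applies. The earlier theorems do not follow, however. Values are rational functions of the policies, and the value of an action depends on the probability with which that very action is played. The learning flow is therefore not the replicator flow of the resulting normal-form game.

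**Main contributions.**

1. We prove the MCC theorem, in the strong form of [2], for every stochastic game with a common discount factor (Theorem 3.1.1).
2. We show that it fails for every pair of unequal discount factors (Theorem 3.1.2).
3. In zero-sum stochastic games, we show that the MCC and the sink chain component are unique and contain all Markov perfect equilibria (Theorem 3.2.1).
4. We show that the exact description of [3] extends to finite-horizon games and fails in general (Theorem 3.2.2).

The first result uses an invariant volume. Such a volume was recently found for learning in stochastic games by Geng et al. [5], who deduced that no interior equilibrium is asymptotically stable. We prove the version we need and combine it with the face-by-face method of [1, 2]. The other results need different arguments. In particular, the third is proved by an induction over games, because the Lyapunov function of [3] no longer works.

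**Paper overview.** Section 2 defines the games, the dynamics and MCCs. Section 3 states the results, and Section 4 lists what remains open. Related work and all proofs are in the Supplementary Material.

## 2 Preliminaries and Methods

### 2.1 Game Theoretic Concepts

#### 2.1.1 Stochastic games

A stochastic game has $K$ players and a finite set $S$ of states. A *decision point* is a pair $k=(i,s)$ of a player and a state, and it has a finite nonempty action set $A^k$. When the joint action $c$ is played at $s$, player $i$ receives $r^i(s,c)$ and the game moves to $s'$ with probability $P(s'|s,c)$. These probabilities may sum to less than one, the remainder being the probability of stopping.

Unless stated otherwise, all players have the same discount factor $\gamma\in[0,1)$, and we write $\Gamma=\gamma P$. Every nonnegative kernel $\Gamma$ with row sums below one arises in this way. A normal-form game is the case $|S|=1$, $\Gamma=0$.

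The space of stationary profiles is $X=\prod_k\Delta(A^k)$. Its vertices form the set $\Pi$ of *pure profiles*. The support of $x\in X$ is $\operatorname{supp}x=\prod_k\operatorname{supp}x^k\subseteq\Pi$, and $x$ is *fully mixed* if $\operatorname{supp}x=\Pi$. We write $x_s$ for the part of $x$ at state $s$.

Let $\Gamma_x$ and $r^i_x$ be the kernel and the rewards averaged under $x$. For $k=(i,s)$ and $a\in A^k$, define the value, the action value and the advantage by

$$V^i_x=(I-\Gamma_x)^{-1}r^i_x,\qquad Q^k_a(x)=\mathbb E\Big[r^i(s,c)+\sum_{s'}\Gamma(s'|s,c)V^i_x(s')\Big],\qquad U^k_a(x)=Q^k_a(x)-V^i_x(s).$$

In the expectation, player $i$ plays $a$ and the others follow $x_s$. A profile is a *Markov perfect equilibrium* (MPE) if all advantages are at most zero. A pure MPE is *strict* if all unplayed actions have negative advantage.

#### 2.1.2 Learning dynamics

The *replicator flow* of the game is given by

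$$\dot x^k_a=x^k_a\,U^k_a(x).\tag{1}$$

Up to a constant change of speed, this is the continuous-time limit of independent natural policy gradient [6] with softmax policies.

We also treat a wider family. Fix $\beta\in\mathbb R$ and positive vectors $\mu_i\in\mathbb R^S$, and let $d^i_x=\mu_i^\top(I-\Gamma_x)^{-1}$ be the discounted state occupancy. For each $k$, fix $m_k\in C^1[0,1]$ with $m_k(0)=0$ and $m_k>0$ on $(0,1]$. For $k=(i,s)$, set

$$\dot x^k_a=d^i_x(s)^\beta\,m_k(x^k_a)\left(Q^k_a(x)-\frac{\sum_b m_k(x^k_b)Q^k_b(x)}{\sum_b m_k(x^k_b)}\right).\tag{2}$$

Equation (1) is the case $\beta=0$, $m_k(z)=z$. In general, (2) is regularized learning with a regularizer whose kernel has second derivative $1/m_k$. It is driven by action values when $\beta=0$ and by policy gradients when $\beta=1$. Unequal learning rates can be absorbed into the $m_k$.

The vector field (2) is $C^1$ and tangent to every face of $X$, so it defines a flow $\phi$ that preserves supports. On a face, $\phi$ is the flow of the game restricted to the actions of that face.

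### 2.2 Conceptual Example

Take two players and one state $s_0$, with actions $a,b\in\{0,1\}$. The game stays at $s_0$ if $a=b=1$ and stops otherwise. The rewards are $r^1=a(2b-1)$ and $r^2=b(1-2a)$. For this example, give player $i$ its own discount factor $\gamma_i$, so that $V^i$ and $Q^{(i,s)}$ are computed with $\gamma_iP$.

Let $x,y$ be the two probabilities of action 1, and let $D_i=1-\gamma_ixy$. Then $V^1=x(2y-1)/D_1$ and $V^2=y(1-2x)/D_2$, and (1) becomes

$$\dot x=\frac{x(1-x)(2y-1)}{D_1},\qquad \dot y=-\frac{y(1-y)(2x-1)}{D_2}.\tag{3}$$

If $\gamma_1=\gamma_2$, this is a time change of Matching Pennies, and the interior orbits are closed. If $\gamma_1<\gamma_2$, we will see that they spiral into $(\frac12,\frac12)$, although the players' preferences among pure deviations are unchanged.

### 2.3 Chain Components and Markov-Conley Chains

An *$(\epsilon,T)$-chain* from $x$ to $y$ is a sequence $x=x_0,\dots,x_n=y$, with $n\ge1$ and times $t_j\ge T$, such that $|\phi^{t_j}(x_j)-x_{j+1}|<\epsilon$ for all $j<n$. Write $x\leadsto y$ if such chains exist for all $\epsilon,T>0$. This relation is transitive.

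Mutual reachability divides the set $\{x:x\leadsto x\}$ into *chain components* [7]. A chain component is a *sink* if no other chain component can be reached from it. A set is *asymptotically stable* if it is Lyapunov stable and attracts every point of some neighborhood in $X$.

**Definition 2.3.1.** The *response graph* has vertex set $\Pi$. It has an arc $p\to q$ when $p$ and $q$ differ at exactly one decision point $(i,s)$ and $V^i_q(s)\ge V^i_p(s)$. A nonempty set $H\subseteq\Pi$ is *closed* if no arc leaves it. An *MCC* is a closed, strongly connected set. The *content* of $H$ is

$$\operatorname{cont}(H)=\{x\in X:\operatorname{supp}x\subseteq H\}.$$

As in [1], we identify an MCC with its state space. For normal-form games, these are the definitions of [1, 2].

## 3 Results

### 3.1 General-Sum Games

**Theorem 3.1.1.** *Consider any stochastic game with a common discount factor, and any flow (2).*

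*(a) The content of each MCC lies in exactly one chain component.*

*(b) Some sink chain component is reachable from every point of $X$. Each sink chain component contains the content of an MCC, so there are at most as many sink chain components as MCCs.*

*(c) Every nonempty compact asymptotically stable set contains a sink chain component, and hence the content of an MCC.*

*(d) A point is asymptotically stable if and only if it is a strict pure MPE.*

The proof is in Section 5.2.2. The theorem of [1] follows by taking one state, $\Gamma=0$ and the flow (1).

**Theorem 3.1.2.** *Let $\gamma_1\ne\gamma_2$ lie in $[0,1)$, and let $n\ge0$. There is a two-player game with these discount factors, $n+1$ states and two actions at each decision point, with the following properties. Its response graph is strongly connected, so it has one MCC. The flow (1) has at least $2^n$ asymptotically stable sink chain components that contain no pure profile.*

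The proof is in Section 5.2.3. Further players can be added with a single action each. Thus the MCC theorem holds for all games with discount factors $\gamma_1,\dots,\gamma_K$ **if and only if** these factors are equal.

### 3.2 Zero-Sum Games

A game is *zero-sum* if it has two players, a common discount factor and $r^2=-r^1$.

**Theorem 3.2.1.** *A zero-sum stochastic game has exactly one MCC $H$, and $\operatorname{supp}x\subseteq H$ for every MPE $x$. Consequently, for every flow (2):*

*(a) There is exactly one sink chain component. It contains $\operatorname{cont}(H)$ and every MPE.*

*(b) Every nonempty compact asymptotically stable set contains every MPE.*

*(c) If some MPE is fully mixed, then $X$ is a single chain component.*

The proof is in Section 5.2.4. The next theorem says when the inclusion of $\operatorname{cont}(H)$ is an equality. A game has *finite horizon* if its states can be ordered so that every transition goes to a strictly later state.

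**Theorem 3.2.2.** *Consider the flow (1) in a zero-sum stochastic game with MCC $H$.*

*(a) If the horizon is finite, the sink chain component equals $\operatorname{cont}(H)$. It is asymptotically stable and attracts every fully mixed profile.*

*(b) There is a three-state game, whose only cycles of states are self-loops, in which $\operatorname{cont}(H)$ is a face of $X$ and the sink chain component is strictly larger.*

The proof is in Section 5.2.5. Part (b) has no normal-form counterpart, even among general-sum games. There, a face spanned by a closed set is always asymptotically stable [8, 2].

## 4 Discussion

With a common discount factor, the response graph on deterministic policies bounds the number of sink chain components and identifies a part of each. In zero-sum games it singles out one component, which contains every MPE. With unequal discount factors, it can miss stable outcomes entirely.

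Two questions remain open here. We have not determined whether one game with unequal discount factors can have infinitely many sink chain components. We also do not know whether the sink chain component of a zero-sum stochastic game is always asymptotically stable. All our results concern continuous time and exact action values.

## 5 Supplementary Material

### 5.1 Most Closely Related Work

The state spaces of MCCs are a variant of the sink equilibria of [10]. For normal-form games, parts (a)–(c) of Theorem 3.1.1 are due to [1, 2]. Regularized versions are in [4, 12], which also treat non-steep regularizers that we do not cover. The correspondence between MCCs and sink chain components is not one-to-one even with one state [9]. For matrix games, Theorems 3.2.1 and 3.2.2(a) are due to [2, 3], and our finite-horizon proof applies the Lyapunov function of [3] state by state.

Volume preservation is classical for the multi-population replicator flow [11]. In stochastic games, the priority for a weighted invariant volume belongs to [5]. Local convergence of policy gradient methods to strict equilibria is studied in [13].

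Several other devices are borrowed:

- Writing values as ratios of determinants is standard; see [14].
- Rewriting a ratio as a skew-symmetric form is familiar from utility theory [15].
- Rescaling a Bellman equation by adding self-loops goes back to [16].
- The mechanism in (3) resembles the stabilization of cyclic $2\times2$ games by the adjusted replicator dynamics [11].

### 5.2 Proofs

#### 5.2.1 Auxiliary results

Put $D(x)=\det(I-\Gamma_x)$. It is positive, because $I-t\Gamma_x$ is invertible for all $t\in[0,1]$. For the same reason, all principal minors of $I-\Gamma_x$ are positive.

**Lemma 5.2.1.** *Fix $k=(i,s)$, and let $x[a]$ be $x$ with $x^k$ replaced by the action $a$.*

*(i) The vector $V^i_x$ lies in the convex hull of $\{V^i_p:p\in\operatorname{supp}x\}$.*

*(ii) $U^k_a(x)$ has the sign of $V^i_{x[a]}(s)-V^i_x(s)$.*

*(iii) There is a skew-symmetric matrix $\Omega^k$, depending smoothly on $x^{-k}$ and not on $x^k$, such that*

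$$d^i_x(s)^\beta\,U^k(x)=D(x)^{-1-\beta}\,\Omega^kx^k.$$

*Its entry $\Omega^k_{ab}$ has the sign of $V^i_{x[a]}(s)-V^i_{x[b]}(s)$.*

*Proof.* Write $V=V^i_x$, $V_a=V^i_{x[a]}$, $D_a=D(x[a])$ and $x_a=x^k_a$. Only row $s$ of the system $(I-\Gamma_x)V=r^i_x$ depends on $x^k$, and that row is the $x^k$-average of the corresponding rows for the profiles $x[a]$. Cramer's rule therefore gives

$$D=\sum_a x_aD_a,\qquad DV=\sum_a x_aD_aV_a.\tag{4}$$

So $V$ is a convex combination of the $V_a$ with $x_a>0$. Repeating this at every decision point proves (i).

Subtracting the Bellman equations gives $(I-\Gamma_{x[a]})(V_a-V)=U^k_a\,e_s$. Let $C>0$ be the principal minor of $I-\Gamma_x$ obtained by deleting row and column $s$, with $C=1$ if $|S|=1$. It does not depend on $x^k$. The $(s,s)$ entry of $(I-\Gamma_{x[a]})^{-1}$ is $C/D_a$, so

$$U^k_a=\frac{D_a}{C}\big(V_a(s)-V(s)\big)=\frac1{CD}\sum_bD_aD_b\big(V_a(s)-V_b(s)\big)x_b,$$

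where the second equality uses (4). The first equality proves (ii).

Finally, $E=D\,d^i_x(s)$ is positive, and it is a linear combination of the cofactors of row $s$ of $I-\Gamma_x$. Hence it does not depend on $x^k$. Taking $\Omega^k_{ab}=E^\beta D_aD_b(V_a(s)-V_b(s))/C$ proves (iii). ∎

Part (ii) involves only player $i$'s kernel, so it also holds with unequal discount factors.

**Lemma 5.2.2.** *On the relative interior of each face of positive dimension, $\phi$ preserves a measure with a continuous positive density.*

*Proof.* By restricting the game, we may take the face to be $X$. At the decision point $k$, number the actions $0,\dots,n$ and use the coordinates $z=(x^k_1,\dots,x^k_n)$. Choose $\psi$ with $\psi'=1/m_k$, and put $y^k_a=\psi(x^k_a)-\psi(x^k_0)$ for $a\ge1$. Then

$$\frac{\partial y^k}{\partial z}=\operatorname{diag}\Big(\frac1{m_k(x^k_a)}\Big)_{a\ge1}+\frac{\mathbf 1\mathbf 1^\top}{m_k(x^k_0)}$$

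is symmetric and positive definite. So $z\mapsto y^k$ is the gradient of a strictly convex function, and it is a $C^2$ diffeomorphism onto an open set.

By (2) and Lemma 5.2.1(iii),

$$D^{1+\beta}\,\dot y^k_a=(e_a-e_0)^\top\Omega^kx^k.$$

The derivative of the right-hand side with respect to $y^k$ is $\widehat\Omega\,(\partial z/\partial y^k)$, where $\widehat\Omega_{ab}=(e_a-e_0)^\top\Omega^k(e_b-e_0)$. This is a skew-symmetric matrix times a symmetric one, so its trace is zero. Summing over $k$ gives $\operatorname{div}_y(D^{1+\beta}\dot y)=0$. By Liouville's formula, the measure $D^{1+\beta}dy$ is invariant. ∎

**Lemma 5.2.3.** *(i) If $p\to q$ is an arc, then $p\leadsto q$. (ii) For every $x\in X$ there are $p,q\in\operatorname{supp}x$ with $q\leadsto x\leadsto p$.*

*Proof.* (i) Suppose the arc changes action $a$ to $b$ at $k$. On the open edge joining $p$ and $q$, Lemma 5.2.1(iii) shows that $\dot x^k_b$ has the sign of the constant $\Omega^k_{ba}\ge0$. If this constant is positive, one small jump enters the edge and the flow then converges to $q$. If it is zero, the edge consists of rest points and can be crossed by small jumps.

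(ii) Let $F$ be the face with $x$ in its relative interior. We use induction on $\dim F$, the case of a vertex being immediate. It suffices to find $y,y'\in\partial F$ with $y'\leadsto x\leadsto y$. All chains below lie in $F$. Let $\nu$ be the invariant measure of Lemma 5.2.2.

We first claim that if $W\subseteq F$ is nonempty and relatively open, and $\phi^t(\overline W)\subseteq W$ for some $t\in\mathbb R$, then $\overline W$ meets $\partial F$. Suppose not. Then $\nu(\overline W)<\infty$, and invariance shows that the open set $W\setminus\phi^t(\overline W)$ has measure zero. It is therefore empty, so $W$ is both open and compact. Since $F$ is connected, $W=F$, a contradiction.

Let $R_{\epsilon,T}$ be the set of endpoints of $(\epsilon,T)$-chains from $x$. Let $L_{\epsilon,T}$ be the set of starting points of such chains to $x$. Both sets are nonempty and open. Adding one step to a chain gives

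$$\phi^T(\overline{R_{\epsilon,T}})\subseteq R_{\epsilon,T},\qquad \phi^{-T}(\overline{L_{\epsilon,T}})\subseteq L_{\epsilon,T}.$$

By the claim and compactness, there are $y\in\partial F\cap\bigcap_n\overline{R_{1/n,n}}$ and $y'\in\partial F\cap\bigcap_n\overline{L_{1/n,n}}$.

Enlarging the last jump of a chain shows $\overline{R_{\epsilon,T}}\subseteq R_{2\epsilon,T}$. Splitting the first segment of a chain at time $T$ shows $\overline{L_{\epsilon,2T}}\subseteq L_{\epsilon,T}$. Hence $y'\leadsto x\leadsto y$. ∎

#### 5.2.2 Proof of Theorem 3.1.1

(a) By Lemma 5.2.3(i), the profiles of an MCC $H$ lie in one chain component. If $x\in\operatorname{cont}(H)$, then Lemma 5.2.3(ii) gives $q\leadsto x\leadsto p$ with $p,q\in H$. So $x$ lies in the same component.

(b) Pure profiles are rest points, so $\leadsto$ is a preorder on the finite set $\Pi$. Call $p\in\Pi$ *terminal* if $p\leadsto q\in\Pi$ implies $q\leadsto p$. By Lemma 5.2.3(ii), every point of $X$ reaches a terminal profile.

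Suppose that $p$ is terminal and $p\leadsto y$. Then $y\leadsto q$ for some $q\in\Pi$, and $q\leadsto p$. So the chain component of $p$ is

$$\mathcal C_p=\{y:p\leadsto y\},\tag{5}$$

and it is a sink. Conversely, every sink chain component reaches a terminal profile $p$, and therefore equals $\mathcal C_p$.

Some path of arcs leads from $p$ to an MCC $H$. By (5) and part (a), $\operatorname{cont}(H)\subseteq\mathcal C_p$. Distinct chain components are disjoint, which gives the count.

(c) Let $Y$ be such a set, and let $N$ be a compact neighborhood of $Y$ whose points are all attracted to $Y$. Write $Y_\delta$ for the open $\delta$-neighborhood of $Y$, and take $\delta$ small enough that $Y_{2\delta}\subseteq N$. Lyapunov stability and compactness of $N$ give a $T$ such that $\phi^t(N)\subseteq Y_\delta$ for all $t\ge T$. Hence every $(\delta,T)$-chain from $Y$ stays in $Y_{2\delta}$.

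Letting $\delta\to0$ shows that $x\in Y$ and $x\leadsto y$ imply $y\in Y$. So $Y$ contains a terminal profile $p$ and all of $\mathcal C_p$.

(d) By (c), an asymptotically stable point is a singleton MCC. By Lemma 5.2.1(ii), it is a strict pure MPE. Conversely, near a strict pure MPE $p$, each action $p^k$ has strictly the largest action value at $k$. By (2), the function $\sum_kx^k_{p^k}$ then increases strictly at every nearby $x\ne p$, so $p$ is asymptotically stable. ∎

#### 5.2.3 Proof of Theorem 3.1.2

Assume $\gamma_1<\gamma_2$, and start with the state $s_0$ of Section 2.2. Put $\rho=D_1/D_2$ and

$$L(x,y)=\int_{1/2}^x\frac{(2u-1)\,\rho(u,\frac12)}{u(1-u)}\,du+\int_{1/2}^y\frac{(2w-1)\,\rho(\frac12,\frac12)}{w(1-w)\,\rho(\frac12,w)}\,dw.$$

This function is proper on the open square and has a strict minimum at $(\frac12,\frac12)$. Along (3),

$$D_1\dot L=(2x-1)(2y-1)\,\rho(x,\tfrac12)\,(1-e^{\Delta}),\qquad \Delta=\int_{1/2}^x\!\int_{1/2}^y\partial_1\partial_2\log\rho.$$

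Since $\partial_1\partial_2\log\rho=\gamma_2/D_2^2-\gamma_1/D_1^2>0$, the quantity $\Delta$ has the sign of $(2x-1)(2y-1)$. So $\dot L<0$ off the lines $x=\frac12$ and $y=\frac12$. The only interior orbit contained in these lines is $(\frac12,\frac12)$. By LaSalle's principle, this point is asymptotically stable and attracts the open square. At this point $V^2(s_0)=0$.

Now add states $s_1,\dots,s_n$, each with actions $\{0,1\}$ for both players. At $s_j$, both players receive $\gamma_2/2$ if their actions agree and $0$ otherwise. The game then moves to $s_0$ if player 2 chose 1, and stops otherwise. Let $x_j,y_j$ be the probabilities of action 1. The differences $Q_1-Q_0$ for the two players at $s_j$ are

$$\tfrac{\gamma_2}2(2y_j-1)\qquad\text{and}\qquad\tfrac{\gamma_2}2(2x_j-1)+\gamma_2V^2(s_0).\tag{6}$$

The dynamics at $s_0$ are still (3).

Consider the $2^n$ profiles with $(x,y)=(\frac12,\frac12)$ and $x_j=y_j\in\{0,1\}$ for all $j$. Near each of them, the differences (6) are bounded away from zero and favor the prescribed actions. So each is an asymptotically stable rest point. By the chain argument in Section 5.2.2(c), each is a sink chain component. None is pure.

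It remains to examine the response graph. At $s_0$, the cycle

$$(0,0)\to(0,1)\to(1,1)\to(1,0)\to(0,0)$$

is available whatever is played elsewhere. We have $V^2(s_0)=1$ at $(0,1)$ and $V^2(s_0)\le-1$ at $(1,1)$. By (6), player 2 can switch to 1 at $s_j$ in the first case and to 0 in the second. Player 1 can always switch to match player 2. Thus each $s_j$ can be moved around the same cycle while the other added states stay fixed, and the graph is strongly connected. ∎

#### 5.2.4 Proof of Theorem 3.2.1

Write $r=r^1$ and $V=V^1$. Player 1 chooses rows and maximizes, and player 2 chooses columns. We call a joint action a *cell*. For $v\in\mathbb R^S$, put

$$B^v(s,c)=r(s,c)+\sum_{s'}\Gamma(s'|s,c)v(s')-v(s).$$

For a pure profile $p$, the vector $V_p$ is the unique $v$ with $B^v(s,p_s)=0$ for all $s$. By Lemma 5.2.1(ii), player 1 can move along an arc from $p$ to another cell $c'$ in the same column at $s$ exactly when $B^{V_p}(s,c')\ge0$. Player 2 can move within the same row exactly when $B^{V_p}(s,c')\le0$.

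Shapley's theorem [17] states that there is a unique vector $v^*$, the *value*, for which every matrix game $B^{v^*}(s,\cdot)$ has value zero. It follows from the definitions that $x$ is an MPE exactly when each $x_s$ is a pair of optimal strategies in $B^{v^*}(s,\cdot)$, and that then $V_x=v^*$. In particular, an MPE exists.

We prove the following statement.

**Proposition 5.2.4.** *In a zero-sum stochastic game $G$, every closed set $H$ contains the support of every MPE $x$.*

This implies the theorem. Any two closed sets intersect, so there is only one MCC. Parts (a)–(c) then follow from Theorem 3.1.1.

*Proof.* We use induction on the total number of actions, over all rewards and all nonnegative kernels with row sums below one. Call a state *trivial* if it has a single cell. If all states are trivial, there is nothing to prove.

Deleting actions gives a game whose response graph is an induced subgraph. If $H$ meets that subgraph, the intersection is closed in it. For a nontrivial state $s$ and a cell $c$, let $G_{s,c}$ be the smaller game in which only $c$ is available at $s$.

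**Step 1: if $s$ is nontrivial, every cell in $\operatorname{supp}x_s$ is played at $s$ by some profile of $H$.**

Let $Z=\{p_s:p\in H\}$ and $B=B^{v^*}(s,\cdot)$. We first show that $Z$ obeys two rules.

- (R1) If $c\in Z$ and $B(c)\le0$, then $Z$ contains every $c'$ in the same column with $B(c')\ge0$.
- (R2) If $c\in Z$ and $B(c)\ge0$, then $Z$ contains every $c'$ in the same row with $B(c')\le0$.

By symmetry between the players, it suffices to prove (R1). Let $w$ be the value of $G_{s,c}$, and let $u=v^*-w$. Put $u^+=\max(0,\max u)$ and $u^-=\max(0,-\min u)$. Let $\lambda<1$ bound the row sums of $\Gamma$.

At a state $s'\ne s$, both $B^{v^*}(s',\cdot)$ and $B^w(s',\cdot)$ have value zero. Their difference has entries $\sum_{s''}\Gamma(s''|s',\cdot)u(s'')-u(s')$, which can be neither all positive nor all negative. Hence

$$-\lambda u^-\le u(s')\le\lambda u^+\qquad(s'\neq s).$$

At $s$, the relations $B(c)\le0=B^w(s,c)$ give $u(s)\ge-\lambda u^-$. It follows that $u^-=0$, and then that $u^+=u(s)$. Therefore

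$$B^w(s,c')=B(c')+u(s)-\sum_{s'}\Gamma(s'|s,c')u(s')\ge B(c')+(1-\lambda)u(s)\ge0.$$

Since $c\in Z$, the induction hypothesis shows that $H$ contains the support of an MPE of $G_{s,c}$. By Lemma 5.2.1(i), $w$ is a convex combination of vectors $V_p$ with $p\in H$ and $p_s=c$. The map $v\mapsto B^v(s,c')$ is affine, so one of these profiles has $B^{V_p}(s,c')\ge0$. As $H$ is closed, $c'\in Z$. This proves (R1).

Now let $I$ be the set of rows containing a cell of $Z$ with $B\ge0$. Let $J$ be the set of columns containing a cell of $Z$ with $B\le0$. At least one of these sets is nonempty. The two rules give

$$I\times J\subseteq Z,\qquad B>0\text{ on }I\times J^c,\qquad B<0\text{ on }I^c\times J.$$

Write $x_s=(\xi,\eta)$. Optimality gives $B\eta\le0$ with equality on $\operatorname{supp}\xi$, and $\xi^\top B\ge0$ with equality on $\operatorname{supp}\eta$. Thus

$$0=\sum_{a\in I}\xi_a(B\eta)_a-\sum_{b\in J}\eta_b(\xi^\top B)_b=\sum_{I\times J^c}\xi_a\eta_bB_{ab}-\sum_{I^c\times J}\xi_a\eta_bB_{ab}.$$

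The signs of $B$ force $\xi(I)\eta(J^c)=\xi(I^c)\eta(J)=0$.

If $a\in I$, then $(B\eta)_a\le0$ forces $\eta(J)>0$. If $b\in J$, then $(\xi^\top B)_b\ge0$ forces $\xi(I)>0$. In either case we obtain $\xi(I)=\eta(J)=1$, so $\operatorname{supp}x_s\subseteq I\times J\subseteq Z$.

**Step 2: the case where $x$ is not fully mixed.**

Delete an action that $x$ does not use. Then $x$ is an MPE of the smaller game, and $H$ meets that game by Step 1. The induction hypothesis gives $\operatorname{supp}x\subseteq H$.

**Step 3: if $x$ is fully mixed, some $G_{s,c}$ has a strongly connected response graph.**

By induction, every smaller game with a fully mixed MPE has no proper closed set, so its graph is strongly connected. If $B^{v^*}(s,c)=0$ for some nontrivial $s$ and some $c$, then replacing $x_s$ by $c$ gives a fully mixed MPE of $G_{s,c}$, and we are done. So assume that $B^{v^*}$ has no zero entry at a nontrivial state.

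Fix any pure profile $p$, and let $v_t=(1-t)v^*+tV_p$. At trivial states, $B^{v_t}=0$ for all $t$. Since $B^{v_1}(s,p_s)=0$ at every state, there is a first time $t_0\in(0,1]$ at which an entry $B^{v_t}(s,c)$ at a nontrivial state vanishes. Fix this pair $(s,c)$.

For $0\le t<t_0$, let $G^t$ be $G_{s,c}$ with the reward $r(s,c)$ lowered by $B^{v_t}(s,c)$. In $G^t$, the array $B^{v_t}$ vanishes at every trivial state, now including $s$. At the other states its entries have the same signs as those of $B^{v^*}$. So we can choose $\kappa>0$ such that

$$\theta(s',c')=\kappa\,\frac{B^{v^*}(s',c')}{B^{v_t}(s',c')}\in(0,1]$$

for all cells $c'$ at all nontrivial states $s'$ of $G^t$.

At each such cell, replace $r$ by $\theta r$, and replace $\Gamma(\cdot|s',c')$ by $\theta\,\Gamma(\cdot|s',c')+(1-\theta)e_{s'}$. The row sums stay below one. For every $v$, the entry $B^v(s',c')$ is multiplied by $\theta>0$. Hence the values of pure profiles and the response graph are unchanged.

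In the modified game, $B^{v_t}$ equals $\kappa B^{v^*}$ at nontrivial states and zero at trivial ones. So $x$, with $x_s$ replaced by $c$, is a fully mixed MPE of that game. By induction, the graph of $G^t$ is strongly connected.

As $t\uparrow t_0$, the rewards of $G^t$ converge to those of $G_{s,c}$. The absence of an arc is a strict inequality. So for $t$ close to $t_0$, every arc of $G^t$ is an arc of $G_{s,c}$. This proves Step 3.

**Step 4: the case where $x$ is fully mixed.**

Suppose that $H\ne\Pi$, and let $-G$ be the game with negated rewards. Its response graph is that of $G$ with all arcs reversed, so $\Pi\setminus H$ is closed in $-G$. All advantages at $x$ are zero, so $x$ is also an MPE of $-G$.

Step 1 used the induction hypothesis only for smaller games, so it applies to both $G$ and $-G$. It shows that both $H$ and $\Pi\setminus H$ meet the game $G_{s,c}$ found in Step 3. The graph of that game is strongly connected, so some arc leaves $H$. This contradiction proves the proposition. ∎

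#### 5.2.5 Proof of Theorem 3.2.2

**Part (a).** The matrix $M_s(x)=r(s,\cdot)+\sum_{s'}\Gamma(s'|s,\cdot)V_x(s')$ depends only on the policies at states later than $s$. The arcs at $s$ are those of this matrix game, and (1) at $s$ is its replicator equation.

Define sets of cells $Z_s$ by backward induction. Take the union of the response graphs of the matrices $M_s(p)$, over all $p$ whose later coordinates lie in $\prod_{s'>s}Z_{s'}$. Let $Z_s$ be a sink strongly connected component of this union.

The product $\prod_sZ_s$ is closed. It is also strongly connected, by backward induction: the later coordinates can be moved freely within their product, which makes every arc of the union graph at $s$ available. Hence $H=\prod_sZ_s$.

Let $z_s(x)$ be the probability that $x_s$ assigns to $Z_s$, so that $\operatorname{cont}(H)=\{x:z_s(x)=1\text{ for all }s\}$. In each of the finitely many matrices used to define $Z_s$, a unilateral move out of $Z_s$ is a strict loss for the mover. By Lemma 5.2.1(i) and compactness, there are $g>0$ and $\delta\in(0,1)$ with the following property. If $z_{s'}(x)\ge1-\delta$ for all $s'>s$, then every such move loses at least $g$ in $M_s(x)$.

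Assume this condition holds. Write $x_s=(\xi,\eta)$ and $M=M_s(x)$, and let $\chi$ be the indicator of $Z_s$. For independent $a\sim\xi$ and $b\sim\eta$,

$$\begin{aligned}\dot z_s&=\mathbb E\big[\chi_{ab}\big((M\eta)_a-(\xi^\top M)_b\big)\big]=\mathbb E_b\operatorname{Cov}_a(\chi,M)-\mathbb E_a\operatorname{Cov}_b(\chi,M)\\&\ge g\,\big(\mathbb E_b\operatorname{Var}_a\chi+\mathbb E_a\operatorname{Var}_b\chi\big)\ge g\operatorname{Var}\chi=g\,z_s(1-z_s).\end{aligned}$$

The first inequality follows by writing each covariance as half the expected product of differences between two independent samples. The second is the Efron–Stein inequality for two independent variables.

Backward induction over the states now shows that, for $0<\delta'\le\delta$, the neighborhood $\{z_s\ge1-\delta'\text{ for all }s\}$ is forward invariant and every $z_s$ tends to 1 in it. The same induction gives $z_s\to1$ from any fully mixed start, because $z_s$ stays positive at finite times.

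So $\operatorname{cont}(H)$ is asymptotically stable. It contains the sink chain component by Theorem 3.1.1(c), and it is contained in that component by Theorem 3.2.1(a).

**Part (b).** The states are $s_0,o_1,o_2$. At each $o_j$, the players play Matching Pennies with rewards $\pm1$, and the game stops. At $s_0$, the rewards and the nonzero entries of $\Gamma$ are as follows.

| | column 1 | column 2 |
|---|---|---|
| row 1 | $r=0$ | $r=\varepsilon b_1$, $\Gamma(o_1)=\varepsilon$ |
| row 2 | $r=0$, $\Gamma(s_0)=\frac12$ | $r=\varepsilon b_2$, $\Gamma(o_2)=\varepsilon$ |
| row 3 | $r=-\delta$ | $r=-\delta$, $\Gamma(s_0)=1-\delta$ |

The parameters $\varepsilon,\delta\in(0,\frac12)$ and $b_1,b_2\in(-1,1)$ will be chosen below.

*The MCC.* For pure profiles, $V(s_0)$ equals $0,0,-\delta$ down column 1. It equals $\varepsilon(b_1\pm1),\varepsilon(b_2\pm1),-1$ down column 2, with signs set by the play at $o_1$ and $o_2$. So the set $H$ of profiles avoiding row 3 is closed.

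This set is also strongly connected. Each $o_j$ cycles freely, rows 1 and 2 are tied in column 1, and in either row both column switches occur for a suitable sign. Thus $H$ is the MCC, and $F=\operatorname{cont}(H)$ is a face.

*The flow on $F$.* Let $x$ be the probability of row 1 and $y$ the probability of column 1. Put $n_j=\varepsilon(b_j+V(o_j))$ and $h(x)=(1+x)/2$, and write $V=V(s_0)$. Then

$$V=\frac{(1-y)\big(xn_1+(1-x)n_2\big)}{yh(x)+1-y},\qquad \dot x=x(1-x)\Big((1-y)(n_1-n_2)-\frac{yV}2\Big),\qquad \dot y=y\,h(x)V.$$

Hence $\zeta=(x,y)$ satisfies $\dot\zeta=n_1W_1(\zeta)+n_2W_2(\zeta)$ for two smooth vector fields $W_1,W_2$. These are linearly independent on the open square, since $\dot x=\dot y=0$ there forces $V=0$, then $n_1=n_2$, and then $n_1=n_2=0$. Put $\zeta_0=(\frac12,\frac12)$ and $w_j=W_j(\zeta_0)$.

*A periodic orbit in $F$.* In centered coordinates $\xi,\eta\in(-1,1)$, the flow at $o_j$ is $\dot\xi=(1-\xi^2)\eta$, $\dot\eta=-(1-\eta^2)\xi$, and $V(o_j)=\xi\eta$. It conserves $(1-\xi^2)(1-\eta^2)$, and its nonconstant orbits are periodic.

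Fix one such orbit, of period $\tau$, and let $f(t)=\xi(t)\eta(t)$. This function is not identically zero. It has mean zero, because $\frac d{dt}\log(1-\xi^2)=-2f$. Run $o_1$ and $o_2$ on this orbit with a phase difference $\vartheta$, so that their values are $f_1(t)=f(t)$ and $f_2(t)=f(t+\vartheta)$. Define

$$F_j(t)=\int_0^tf_j,\qquad \mathcal I(\vartheta)=\int_0^\tau F_1f_2\,dt.$$

Then $\mathcal I(0)=0$ and $\mathcal I'(0)=-\int_0^\tau f^2<0$, so $\mathcal I$ takes both signs. Fix $\vartheta$ such that $\mathcal I(\vartheta)\det(w_1,w_2)>0$.

Start at $\zeta(0)=\zeta_0$. The map $(\varepsilon,b)\mapsto(\zeta(\tau)-\zeta_0)/\varepsilon$ extends smoothly to $\varepsilon=0$, where it equals $\tau(b_1w_1+b_2w_2)$. By the implicit function theorem, there is $b(\varepsilon)=O(\varepsilon)$ for which $\zeta$ is $\tau$-periodic. For this choice,

$$\zeta=\zeta_0+\varepsilon(F_1w_1+F_2w_2)+O(\varepsilon^2)\qquad\text{in }C^1[0,\tau].$$

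We now use $yV=\dot y/h(x)$ and expand $1/h$ at $\frac12$. Since $\int_0^\tau F_jf_j=0$ and $\int_0^\tau F_2f_1=-\mathcal I(\vartheta)$, we obtain

$$\int_0^\tau yV\,dt=\oint\frac{dy}{h(x)}=-\frac{h'(\frac12)}{h(\frac12)^2}\,\varepsilon^2\det(w_1,w_2)\,\mathcal I(\vartheta)+O(\varepsilon^3).$$

Fix $\varepsilon>0$ so small that this integral is negative and $|b_j(\varepsilon)|<1$. We have found a periodic orbit in the relative interior of $F$, and it does not depend on $\delta$.

*Escape from $F$.* Along this orbit, the advantage of row 3 is

$$-yV-\delta-\delta(1-y)V.$$

For small $\delta>0$, its integral $\Lambda$ over one period is positive. Fix such a $\delta$.

Let $x^*$ be a point of the orbit, and let $x_3$ denote the probability of row 3. The vector field extends smoothly to a neighborhood of $X$ in its affine hull, and $x^*$ is a fixed point of $\phi^\tau$. By (1), the differential $dx_3$ is a left eigenvector of the derivative of $\phi^\tau$ at $x^*$, with eigenvalue $e^\Lambda>1$. So $dx_3$ does not vanish on $E^u$, the sum of the generalized eigenspaces for eigenvalues of modulus greater than one.

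The strong unstable manifold theorem [18] provides a $C^1$ disc through $x^*$, tangent to $E^u$, whose points converge to $x^*$ under iteration of $\phi^{-\tau}$. This disc contains points $x'$ arbitrarily close to $x^*$ with $x'_3>0$. All other action probabilities are positive near $x^*$, so we may take $x'\in X\setminus F$.

Since $\phi^{-n\tau}(x')\to x^*$, we have $x^*\leadsto x'$. The sink chain component contains $F$, and hence $x^*$. By (5) it also contains $x'$, so it is strictly larger than $F$. ∎
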